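# A Short Convergence Proof for the Horst–Thoai Quadratic Programming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplicial branch and bound algorithm of Horst and Thoai minimizes an arbitrary quadratic function over a polytope. One chain of elementary inequalities shows both that its lower bound is valid and that this bound is close to an objective value already computed. Convergence under exhaustive subdivision follows directly, together with an error estimate that is linear in the diameter of the selected simplex.

**Keywords:** general quadratic programming problem, global optimization, branch and bound algorithm, convergence, error estimate

## 1. Introduction

This note concerns the problem

$$f^*=\min\{f(x)=xQx+qx : x\in D\},\qquad D=\{x\in\mathbb R^n: Ax\le b,\ x\ge 0\}, \tag{QP}$$

where $D$ is nonempty and bounded. The real $(n\times n)$-matrix $Q$ need not be symmetric or semidefinite. Inner products are written by juxtaposition, and norms and diameters are Euclidean.

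Horst and Thoai [3] solve (QP) by a branch and bound method which bounds $f$ on each simplex by means of $n+2$ linear programs. Their main result is that this bound is valid [3, Theorem 3.1] and that, under exhaustive subdivision, every accumulation point of the current best points is optimal [3, Theorem 3.3]. For the first part they introduce an auxiliary concave function and use the formula for its convex envelope over a simplex (cf. [2, 4]). For the second they show that the bounds are monotone under subdivision, pass to the limit in the optimal values of the linear programs, and apply a general convergence theorem of the kind treated in Horst and Tuy [4].

The proof given here needs none of these steps. Write

$$f(x)=x\,G(x),\qquad G(x)=Qx+q.$$

The bound of [3] is a convex combination of $n+1$ numbers, and hence is at least the smallest of them. That number has the form $v\,G(x)$, where $v$ is a vertex of the simplex and $x$ is a feasible point of the simplex *at which the algorithm has already evaluated* $f$. It differs from $f(x)$ by the single inner product $(v-x)G(x)$. Thus the Cauchy–Schwarz inequality controls the gap between the upper and lower bounds in every iteration.

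The devices involved are familiar from other settings. Estimating a bounding gap by a power of the diameter is the subject of Schöbel and Scholz [7] and Kannan and Barton [5]. The closest estimate known to us is that of Zhang et al. [9, Theorem 3]. It is also linear in the diameter of a simplex, but concerns a different relaxation, built from a convex envelope and supporting half-spaces. Bundfuss and Dür [1] bound quadratic forms by expanding them in barycentric coordinates, and multiplying valid inequalities by nonnegative linear factors is the principle of reformulation-linearization (cf. Sherali and Alameddine [8]). The choice of an infinite branch in a tree is König's argument [6]. No result of these papers is assumed below.

Section 2 recalls the algorithm, and Section 3 contains the proofs. Two examples in Section 4 show that the estimate for the bound is sharp and that the assumption on the subdivision cannot be dropped.

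## 2. The algorithm

The method of [3] assigns to each $n$-simplex $S$ a bound $\mu(S)$ and a finite set $F(S)\subset S\cap D$, both defined in Section 3. It runs as follows.

**Initialization:**

Choose an $n$-simplex $S^1\supseteq D$, compute $\mu(S^1)$ and $F(S^1)$, and put $\mathcal S_1=\{S^1\}$. Let $u^1$ minimize $f$ over $F(S^1)$, and put $\gamma_1=f(u^1)$.

**Iteration** $k=1,2,\dots$:

1. Put $\mu_k=\min\{\mu(S):S\in\mathcal S_k\}$, with $\min\emptyset=+\infty$. Stop if $\gamma_k=\mu_k$ or $\mathcal S_k=\emptyset$.
2. Select $S^k\in\mathcal S_k$ with $\mu(S^k)=\mu_k$. Divide it into finitely many $n$-simplices, its *children*, whose union is $S^k$.
3. Compute $\mu(S)$ and $F(S)$ for every child $S$. Let $u^{k+1}$ minimize $f$ over the union of all sets $F(S)$ computed so far, and put $\gamma_{k+1}=f(u^{k+1})$.
4. Discard the children with $\mu(S)\ge\gamma_{k+1}$. Form $\mathcal S_{k+1}$ from $\mathcal S_k$ by replacing $S^k$ with its remaining children.

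By construction, $u^k\in D$ and $\gamma_1\ge\gamma_2\ge\dots\ge f^*$.

## 3. Implementation and convergence

### Simplex division

The subdivision is called *exhaustive* if every infinite decreasing sequence of generated simplices has a single point as its intersection. Horst and Thoai use radial divisions, which include bisection. Neither the form of the division nor the choice of $S^1$ matters in what follows.

### Lower and upper bound estimation

Let $S=[v^1,\dots,v^{n+1}]$. If $S\cap D=\emptyset$, then $\mu(S)=+\infty$ and $F(S)=\emptyset$, so such a simplex never enters a list $\mathcal S_k$. Otherwise one solves the linear programs

$$c_i=\min\{v^iG(x):x\in S\cap D\}\qquad(i=1,\dots,n+1), \tag{LP$_i$}$$

$$\mu(S)=\min\Big\{\sum_i\lambda_ic_i:\ \sum_i\lambda_iv^i\in D,\ \sum_i\lambda_i=1,\ \lambda\ge0\Big\}. \tag{LP}$$

The set $F(S)$ consists of one minimizer $x^i$ of each (LP$_i$) and the point $\sum_i\lambda_i^*v^i$ for one minimizer $\lambda^*$ of (LP). These are the programs and points of [3]. There, (LP$_i$) is written in terms of $y=Qx$ and the barycentric coordinates of $x$, and the constant $qv^i$ is added after the minimization.

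Since $D$ is compact, the constant

$$L=\max\{\|G(x)\|:x\in D\}$$

is finite. It is used only in the analysis.

**Theorem 3.1** *Let $S$ be an $n$-simplex which meets $D$, and let $c_j$ be the smallest of $c_1,\dots,c_{n+1}$. Then*

$$f(x)\ \ge\ \mu(S)\ \ge\ f(x^j)-L\operatorname{diam}S\qquad\text{for all }x\in S\cap D.$$

**Proof:** Write $x=\sum_i\lambda_iv^i$ with $\lambda\ge0$ and $\sum_i\lambda_i=1$. Then

$$
\begin{aligned}
f(x)=\sum_i\lambda_i\,v^iG(x)\ &\ge\ \sum_i\lambda_ic_i\ \ge\ \mu(S)\ \ge\ c_j\\
&=\ f(x^j)+(v^j-x^j)\,G(x^j)\ \ge\ f(x^j)-L\operatorname{diam}S.
\end{aligned}
$$

The first two inequalities hold by the definitions of $c_i$ and $\mu(S)$. The third holds because $\mu(S)$ is a convex combination of the $c_i$. The last is the Cauchy–Schwarz inequality, with $v^j\in S$ and $x^j\in S\cap D$. □

The general scheme in [3] also asks that a child never have a smaller bound than its parent. We verify this for completeness. It is not used in the proof of Theorem 3.3.

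**Theorem 3.2** *If $\bar S\subseteq S$ are $n$-simplices, then $\mu(\bar S)\ge\mu(S)$.*

**Proof:** We may assume that $\bar S$ meets $D$. Let $\ell$ be the affine function with $\ell(v^i)=c_i$, so that $\mu(S)=\min_{S\cap D}\ell$, and mark the data of $\bar S$ by bars. For fixed $x\in S\cap D$, the inequality $wG(x)\ge\ell(w)$ holds at the vertices of $S$, hence for all $w\in S$. Taking $w=\bar v^i$ and $x=\bar x^i$ gives $\bar\ell(\bar v^i)\ge\ell(\bar v^i)$. Thus $\bar\ell\ge\ell\ge\mu(S)$ on $\bar S\cap D$. □

### Convergence of the algorithm

**Theorem 3.3** *In every iteration in which a simplex is selected,*

$$0\le f(u^k)-f^*\le L\operatorname{diam}S^k. \tag{1}$$

*If the algorithm does not stop and the subdivision is exhaustive, then $f(u^k)\to f^*$, and every accumulation point of $\{u^k\}$ solves* (QP).

**Proof:** The set $F(S^k)$ was computed before iteration $k$, so $\gamma_k\le f$ on $F(S^k)$. Theorem 3.1 therefore gives

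$$\gamma_k-\mu_k\le L\operatorname{diam}S^k. \tag{2}$$

Let $z$ solve (QP). By Theorem 3.1, a simplex containing $z$ has bound at most $f^*$, so it is not discarded while the upper bound exceeds $f^*$. Since children cover their parent, some member of $\mathcal S_k$ contains $z$ as long as $\gamma_k>f^*$. Hence, for every $k$,

$$\gamma_k=f^*\quad\text{or}\quad\mu_k\le f^*. \tag{3}$$

In the first case (1) is trivial, and in the second it follows from (2).

If the algorithm does not stop, then $S^1$ has infinitely many descendants. A simplex with infinitely many descendants is selected at some iteration, and one of its finitely many children again has infinitely many descendants. This yields an infinite decreasing sequence of selected simplices. By exhaustiveness these nested compact sets intersect in one point, so their diameters tend to zero. As $\{f(u^k)\}$ is nonincreasing, (1) gives $f(u^k)\to f^*$. Since $D$ is closed and $f$ is continuous, every accumulation point of $\{u^k\}$ is optimal. □

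The finite termination statement of [3] follows from the same relations.

**Corollary** *Let $\varepsilon>0$, and replace the test $\gamma_k=\mu_k$ by $\gamma_k-\mu_k\le\varepsilon$. If the subdivision is exhaustive, then the algorithm stops at some iteration $k$ with $f(u^k)\le f^*+\varepsilon$.*

**Proof:** The preceding proof does not depend on the form of the test. By (2), an infinite run would satisfy $L\operatorname{diam}S^k>\varepsilon$ for all $k$, which is impossible along the decreasing sequence found above. At termination, (3) gives $\gamma_k\le f^*+\varepsilon$. □

**Remark 3.1**

(a) Relation (3) also shows that $u^k$ is optimal if the algorithm of Section 2 stops at iteration $k$.

(b) In an infinite run with exhaustive subdivision, one also recovers $\mu_k\to f^*$. Indeed, $\{\mu_k\}$ is nondecreasing by Theorem 3.2. If $\mu_k>f^*$ for some $k$, then $\gamma_k=f^*$ by (3), all later children are discarded, and the run is finite. Hence $f^*-L\operatorname{diam}S^k\le\mu_k\le f^*$ for all $k$, by (2), and the left side tends to $f^*$ along a subsequence.

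(c) The proofs of Theorems 3.1 and 3.3 remain valid if $\mu(S)$ is replaced by the weaker bound $\min_i c_i$ and $F(S)$ by $\{x^1,\dots,x^{n+1}\}$. The program (LP) can improve the bounds, but convergence does not depend on it.

## 4. Illustrative examples

In both examples $n=1$, $f(x)=x(x-1)$ and $D=S^1=[0,1]$. Thus $G(x)=x-1$, $L=1$, and $f^*=-1/4$ is attained only at $1/2$. For $S=[s,t]\subseteq[0,1]$ with $s<t$, both programs (LP$_i$) are solved by $x=s$, and we choose this solution. Then

$$c_1=s(s-1),\qquad c_2=t(s-1)=\mu(S),\qquad F(S)=\{s,t\}.$$

**Example 1** We have $f(s)-\mu(S)=(1-s)(t-s)$. For $s=0$ this equals $L\operatorname{diam}S$, so the second inequality of Theorem 3.1 can hold with equality. If $s\le1/2\le t$, then

$$f^*-\mu(S)=\tfrac12(t-s)+\big(\tfrac12-s\big)\big(t-\tfrac12\big)\ge\tfrac12\operatorname{diam}S.$$

Hence the diameter in Theorem 3.1 cannot be replaced by a higher power of it, whatever the constant. Moreover, an interval containing $1/2$ is never discarded, and $\mu_k<f^*\le\gamma_k$ for all $k$. So infinite runs do occur.

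**Example 2** Let $0=s_1<s_2<\cdots$ converge to $1/4$, and divide $[s_k,1]$ at $s_{k+1}$. The interval $[s_k,1]$ has bound $s_k-1<-3/4$, whereas every interval $[s_l,s_{l+1}]$ has bound greater than $-1/4$. Therefore $S^k=[s_k,1]$ for all $k$, and $u^k=s_k$ for $k\ge2$. The selected intervals decrease to $[1/4,1]$, and $u^k$ converges to the nonoptimal point $1/4$. Thus exhaustiveness cannot be omitted from Theorem 3.3.

## References

1. S. Bundfuss and M. Dür, "Algorithmic copositivity detection by simplicial partition," Linear Algebra and its Applications, vol. 428, pp. 1511–1523, 2008.
2. J.E. Falk and K. Hoffman, "A successive underestimation method for concave minimization problems," Mathematics of Operations Research, vol. 1, pp. 251–259, 1976.
3. R. Horst and N.V. Thoai, "A new algorithm for solving the general quadratic programming problem," Computational Optimization and Applications, vol. 5, pp. 39–48, 1996.
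4. R. Horst and H. Tuy, Global Optimization: Deterministic Approaches, 2nd revised edition, Springer-Verlag: Berlin, 1993.
5. R. Kannan and P.I. Barton, "Convergence-order analysis of branch-and-bound algorithms for constrained problems," Journal of Global Optimization, vol. 71, pp. 753–813, 2018.
6. D. König, "Über eine Schlussweise aus dem Endlichen ins Unendliche," Acta Scientiarum Mathematicarum (Szeged), vol. 3, pp. 121–130, 1927.
7. A. Schöbel and D. Scholz, "The theoretical and empirical rate of convergence for geometric branch-and-bound methods," Journal of Global Optimization, vol. 48, pp. 473–495, 2010.
8. H.D. Sherali and A. Alameddine, "A new reformulation-linearization technique for bilinear programming problems," Journal of Global Optimization, vol. 2, pp. 379–410, 1992.
9. B. Zhang, Y. Gao, X. Liu, and X. Huang, "A new global optimization method based on simplex branching for solving a class of non-convex QCQP problems," preprint, arXiv:2312.16216.
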